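\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{An Approximation Scheme for Testing\\ Proportionality between EJR and the Core}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In approval-based committee voting, it is coNP-complete to test whether a committee satisfies proportional or extended justified representation (PJR, EJR). The usual tractable substitute for EJR can reject committees to which no coalition of voters has a valid objection. We show that both difficulties disappear once an arbitrarily small slack in group sizes is allowed. For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm either certifies EJR for all groups that have $1+\varepsilon$ times the required size, or exhibits a coalition that blocks the committee. The best factor previously available for such a test was logarithmic. With the same slack, the result extends from cohesive groups to all coalitions in which each member gains at least a fixed multiple of the average number of proposed candidates that a member does not approve. For EJR we also give a randomized algorithm whose running time has exponent $1/\varepsilon+O(1)$. The slack is necessary unless $\mathrm{P}=\mathrm{NP}$, and this exponent is optimal up to a constant factor under the Strongish Planted Clique Hypothesis. We also answer the two parameterized questions of Aziz and Huang (2016).
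\end{abstract}

\maketitle

\section{Introduction}

We study elections in which $n$ voters submit approval ballots over $m$ candidates and $k$ seats are to be filled. The standard representation axioms for this setting form a chain. The \emph{core}~\cite{ABC} implies \emph{full justified representation} (FJR)~\cite{PPS}, which implies \emph{extended justified representation} (EJR)~\cite{ABC}, which implies \emph{proportional justified representation} (PJR)~\cite{SF}. Becker, Greger and Peters~\cite{BGP} recently showed that even the core can be achieved in polynomial time. Testing a committee chosen by someone else is a different matter. It is coNP-complete for EJR~\cite{ABC} and, as Aziz and Huang~\cite{AH} proved, for PJR.

The usual response is to test a stronger axiom, such as PJR+ or EJR+ of Brill and Peters~\cite{BP}. For PJR this works well. A group that violates PJR+ can keep its winners and afford one more candidate, so every rejection is backed by a blocking coalition. For EJR this is not so. Take $k$ pairs of voters, let each pair approve a winner of its own, and let one voter of each pair also approve a common loser. The committee is in the core, yet it violates EJR+ through a group with $k/4$ times the required size. The testable axiom core+~\cite{BGP} implies EJR+ and rejects this committee as well.

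One would like a test that catches every violation of EJR and that rejects only when it can show a blocking coalition. To our knowledge, the best available result is the core auditing algorithm of Munagala, Shen and Wang~\cite{MSW}. It is guaranteed to catch a violation when the group exceeds the required size by a factor of order $\log\min(m,n)$, and their linear program has a matching integrality gap.

In this paper, we bring the factor down to $1+\varepsilon$ for every fixed $\varepsilon>0$. Thus there is a property, testable in polynomial time, that is implied by FJR and that implies $(1+\varepsilon)$-EJR. The test escapes the biclique hardness of~\cite{ABC,AH} because the coalition it returns need not be cohesive. Roughly speaking, a cohesive group can be hidden only among many voters with overlapping ballots, and those voters then form a blocking coalition themselves.

Our main theorem covers more than cohesive groups. For any fixed $\rho>0$, and with the same slack, the test detects every coalition in which each member gains at least $\rho$ times the average number of proposed candidates that a member does not approve. Some restriction is needed: over all coalitions, the largest factor by which the core is violated is NP-hard to approximate within any constant below $1+1/e$~\cite{MSW}.

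We complement the algorithms with lower bounds. We also settle whether exact testing of PJR is fixed-parameter tractable (FPT) in the maximum ballot size $a$ or in the maximum number $d$ of approvals of a candidate, which was left open in~\cite{AH}. Table~\ref{tab} lists the results.

\begin{table}[h!]
\centering\footnotesize
\begin{tabular}{llll}
\toprule
Must accept & Must reject & Complexity & Reference\\
\midrule
core & $\rho$-robust $(1+\varepsilon)$-blocking & $n^{O(1)}m^{\poly(1/\varepsilon,1/\rho)}$ & Th.~\ref{th:main}\\
FJR & not $(1+\varepsilon)$-EJR & $n^{O(1)}m^{\poly(1/\varepsilon)}$ & Th.~\ref{th:ejr}\\
FJR & not $(1+\varepsilon)$-EJR & $n^{O(1)}m^{1/\varepsilon+O(1)}$, randomized & Th.~\ref{th:ejr}\\
core & not EJR & coNP-hard & Th.~\ref{th:hard}\\
core & not $(1+\varepsilon)$-EJR & exponent not $o(1/\varepsilon)$ ($\ast$) & Th.~\ref{th:hard}\\
PJR & not PJR & FPT in $d$, coW[1]-hard in $a$ & Th.~\ref{th:ad}\\
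\bottomrule
\end{tabular}
\caption{Complexity of testing proportionality. ($\ast$) For algorithms that output a blocking coalition, under the Strongish Planted Clique Hypothesis.}
\label{tab}
\end{table}

\section{Approval-based Committee Voting, Representation and Stability}

Let $N$ be a set of $n$ voters and $C$ a set of $m\ge2$ candidates. Voter $i$ approves the set $A_i\subseteq C$, and her utility for $T\subseteq C$ is $u_i(T)=|A_i\cap T|$. The input includes a committee $W\subseteq C$ of size $k$. The \emph{quota} is $q=n/k$. We write $x_+=\max(x,0)$.

\begin{definition}[Deviations]
A \emph{deviation} from $W$ is a pair $(X,T)$ of non-empty sets $X\subseteq N$ and $T\subseteq C$ such that $u_i(T)>u_i(W)$ for all $i\in X$. It is \emph{$\alpha$-blocking} if $|X|\ge\alpha q|T|$, and \emph{blocking} if this holds with $\alpha=1$.
\end{definition}

\begin{definition}[Core, FJR, EJR, PJR]
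The committee $W$
\begin{itemize}
\item is in the \emph{core} if it has no blocking deviation;
\item satisfies \emph{FJR} if it has no blocking deviation $(X,T)$ with $\min_{i\in X}u_i(T)>\max_{i\in X}u_i(W)$;
\item satisfies \emph{$\alpha$-EJR} if it has no $\alpha$-blocking deviation $(X,T)$ with $T\subseteq\bigcap_{i\in X}A_i$, and \emph{EJR} if this holds with $\alpha=1$;
\item satisfies \emph{PJR} if there are no $X\subseteq N$ and integer $\ell\ge1$ with $|X|\ge\ell q$, $|\bigcap_{i\in X}A_i|\ge\ell$ and $|W\cap\bigcup_{i\in X}A_i|<\ell$.
\end{itemize}
\end{definition}

EJR considers only coalitions that agree on their whole proposal, whereas the core considers all coalitions. The next notion lies in between. It lets a coalition disagree in proportion to what its members gain.

\begin{definition}[Robust deviations]
A deviation $(X,T)$ is \emph{$\rho$-robust} if
\[
u_i(T)-u_i(W)\ \ge\ \rho\cdot\frac1{|X|}\sum_{j\in X}|T\setminus A_j|\qquad\text{for all } i\in X .
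\]
\end{definition}

A deviation that violates EJR is $\rho$-robust for every $\rho$. A deviation in which every member gains at least $\rho|T|$ is $\rho$-robust even if no candidate is approved by all members. Every deviation is $0$-robust.

\section{Results}

We begin with the main result.

\begin{theorem}\label{th:main}
For all rational $\varepsilon,\rho\in(0,1]$, there is a deterministic algorithm with running time $n^{O(1)}m^{\poly(1/\varepsilon,1/\rho)}$ that either outputs a blocking deviation from $W$ or correctly reports that $W$ has no $\rho$-robust $(1+\varepsilon)$-blocking deviation.
\end{theorem}

The proof takes four lemmas. We compute a short list of voter sequences, one of which is a representative sample of the hidden coalition, and we learn a proposal from that sample. This follows the exhaustive sampling method of Arora, Karger and Karpinski~\cite{AKK}. The difficulty is that the coalition may contain only about a $1/k$ fraction of the voters, so that a direct enumeration of samples of size $\log m$ takes time $k^{\Theta(\log m)}$. We avoid this by pricing voters, with a multiplicative update in the style of online set cover~\cite{AAABN}. Members of the hidden coalition are cheap on average, and if too many voters are cheap then they block.

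We work in a slightly more general setting. Let $q>0$ be any rational number, and give each voter an integer \emph{demand} $b_i\ge1$. A set $T\subseteq C$ \emph{serves} voter $i$ if $u_i(T)\ge b_i$. It is \emph{affordable} if it is non-empty and serves at least $q|T|$ voters. Fix an integer $\lambda\ge1$. A \emph{target} is a triple $(X,T,g)$ with $\emptyset\ne X\subseteq N$, $T\subseteq C$ and an integer $g\ge1$ such that
\begin{equation}\label{eq:target}
u_i(T)\ge b_i-1+g\quad\text{and}\quad|T\setminus A_i|\le\lambda g\qquad\text{for all } i\in X .
\end{equation}
In a target we have $g\le|T|$, and $b_i\le|T|$ for all $i\in X$.

\begin{lemma}\label{lem:round}
Let $y\in[0,1]^C$ be rational, and let $Y$ contain each candidate $c$ independently with probability $y_c$. If the expected number of voters served by $Y$ exceeds $q\sum_cy_c$, then an affordable set can be found in deterministic polynomial time.
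\end{lemma}

\begin{proof}
The number of served voters minus $q|Y|$ has positive expectation. Its conditional expectation, given the choices for some of the candidates, can be computed by dynamic programming for each voter. Fix the candidates one at a time so that it stays positive. The final set serves at least one voter and hence is non-empty.
\end{proof}

Fix an integer $t\in\{1,\dots,m\}$, which will be the size of the hidden proposal. A \emph{state} is a vector $z\in\Z_{\ge0}^C$ with $\sum_c2^{-z_c}\le t$. The \emph{initial state} has all entries equal to $L=\lceil\log_2m\rceil$. The \emph{price} $\pi(z,i)$ of voter $i$ is the least integer $j\ge0$ with
\[
\sum_{c\in A_i}2^{-(z_c-j)_+}\ \ge\ b_i .
\]
We put $\pi(z,i)=\infty$ if there is no such $j$ or if $b_i>t$. To \emph{process} a voter $i$ of finite price, let $j=(\pi(z,i)-1)_+$, replace $z_c$ by $(z_c-j)_+$ for every $c\in A_i$, and then add $1$ to all entries.

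The result is again a state. This is clear if the price is $0$. Otherwise, before $1$ is added, the candidates in $A_i$ contribute less than $b_i\le t$ to $\sum_c2^{-z_c}$ and the others contribute at most $t$. Adding $1$ halves the sum.

The \emph{cost} of a sequence of voters is the sum of their prices when they are processed in order from the initial state. Repetitions are allowed, and the cost is infinite if some price is.

\begin{lemma}\label{lem:price}
\begin{enumerate}
\item[(i)] Given a state $z$ with $\sum_{i\in N}4^{-\pi(z,i)}>4qt$, an affordable set can be found in time polynomial in the input size and $\max_cz_c$.
\item[(ii)] If $(X,T,g)$ is a target with $|T|=t$, then every sequence of $r$ voters from $X$ has cost at most $(\lambda+2)(L+r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\sum_{j\ge0}4^{-j}2^{j+1}=4$, there is a finite $j$ such that more than $2^{j+1}qt$ voters have price $j$. Finite prices are at most $\max_cz_c$. Put $y_c=2^{-(z_c-j)_+}$, so that $\sum_cy_c\le2^jt$.

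Jogdeo and Samuels~\cite{JS} proved that if a sum of independent Bernoulli variables has an integer mean $b$, then it is at least $b$ with probability at least $1/2$. By monotonicity, the same holds when the mean exceeds $b$. So independent rounding of $y$ serves each voter of price $j$ with probability at least $1/2$, and Lemma~\ref{lem:round} applies.

(ii) Voters in $X$ have finite price in every state. Let $\mu=\min(t,(\lambda+1)g)$, and let $P(z)$ be the sum of the $\mu$ largest entries of $z$ on $T$. Suppose we process $i\in X$. Let $j=(\pi(z,i)-1)_+$, and let $\tilde z$ be the vector obtained before $1$ is added. We claim that
\[
P(\tilde z)\le P(z)-gj .
\]
This is trivial for $j=0$, so let $j\ge1$. As $j<\pi(z,i)$, at most $b_i-1$ candidates of $A_i$ have $z_c\le j$. By~\eqref{eq:target}, at least $g$ candidates of $A_i\cap T$ have $z_c>j$.

Let $K\subseteq T$ be a set of size $\mu$ that attains $P(\tilde z)$. By~\eqref{eq:target}, $|K\cap A_i|\ge g$ for either value of $\mu$. On $A_i$, the entry $\tilde z_c$ is a non-decreasing function of $z_c$. We may therefore assume that $K\cap A_i$ consists of those members of $T\cap A_i$ whose entries in $z$ are largest. At least $g$ of them were lowered by exactly $j$, and no entry was raised. Hence $P(z)\ge\sum_{c\in K}z_c\ge P(\tilde z)+gj$, as claimed.

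Adding $1$ to all entries raises $P$ by $\mu$. Since $P$ starts at $\mu L$ and is never negative, the $r$ values of $j$ sum to at most $\mu(L+r)/g\le(\lambda+1)(L+r)$. Each price is at most $j+1$, which gives the bound.
\end{proof}

Next, we list the samples. The \emph{frequency} of a set $D$ in a non-empty sequence is the fraction of its entries that lie in $D$. We use the sampler of Bellare, Goldreich and Goldwasser~\cite{BGG}, and we shift its coordinates so that few subsequences are cheap.

\begin{lemma}\label{lem:list}
Let $\delta\in(0,1]$ and integers $F\ge2$, $t$ and $h$ with $\max(qt,100/\delta)\le h\le n$ be given. In deterministic time $n^{O(1)}(mF)^{O(\lambda/\delta)}$ one can either find an affordable set or compute a list of voter sequences with the following property.

For every target $(X,T,g)$ with $|X|=h$ and $|T|=t$, and every family $\mathcal D$ of at most $F$ subsets of $X$, each of size at least $\delta h$, the list contains a non-empty sequence of voters from $X$ in which every $D\in\mathcal D$ has frequency at least $\delta/404$.
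\end{lemma}

\begin{proof}
Add voters with empty ballots, keeping $q$ fixed, so that $N=\Z_p$ for a prime $p\le2n$. Put
\[
\omega=\Bigl\lceil\frac{100p}{\delta h}\Bigr\rceil,\qquad s=2\lceil\log_2F\rceil+8,\qquad R=s\omega .
\]
Then $\omega\le p$ and $Rh/p\le101s/\delta$.

Take a regular graph on $\Z_p^2$ of absolutely constant degree $\Delta$ whose transition matrix $M$ has all non-trivial eigenvalues at most $1/100$ in absolute value. A fixed power of the Margulis--Gabber--Galil graph will do~\cite{HLW}. A \emph{seed} is a walk $(v_1,w_1),\dots,(v_s,w_s)$ in this graph, so there are $H=p^2\Delta^{s-1}$ seeds. A seed defines a vector in $\Z_p^R$ made of $s$ blocks, where block $j$ is $(v_j+xw_j)_{x=0}^{\omega-1}$. Given a \emph{shift} $\sigma\in\Z_p^R$, the \emph{sample} of the seed is this vector plus $\sigma$.

\medskip\noindent\emph{For every shift, some sample is good.}
Fix $\sigma$, a target and a family $\mathcal D$. If $\mathcal D$ is empty, replace it by $\{X\}$. Choose the seed uniformly at random, and let $D\in\mathcal D$. Within a block of the sample, the voters are uniform and pairwise independent, and in expectation at least $100$ of them lie in $D$. By Chebyshev's inequality, the set $B_j$ of vertices for which block $j$ misses $D$ has density at most $1/100$.

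Let $\Pi_j$ be the coordinate projection onto $B_j$. For $e\ge1$, the matrix $M^e$ is the averaging matrix plus a matrix of norm at most $1/100$, so $\|\Pi_{j'}M^e\Pi_j\|\le1/50$. Hence any given $s/2$ blocks all miss $D$ with probability at most $50^{1-s/2}$. The probability that some $D\in\mathcal D$ is missed by at least $s/2$ blocks is therefore at most
\[
F\cdot2^s\cdot50^{1-s/2}\le50F\,2^{-s}<1/2 .
\]
By Markov's inequality, with probability at least $1/2$ the sample has at most $202s/\delta$ entries in $X$.

So for some seed, the subsequence $Z$ formed by the entries in $X$ has length at most $202s/\delta$ and at least $s/2$ entries in each $D\in\mathcal D$. This sequence has the required frequencies. By Lemma~\ref{lem:price}(ii), its cost is at most
\[
J=(\lambda+2)(L+202s/\delta).
\]
It remains to find one shift for which we can list all subsequences of samples that have cost at most $J$.

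\medskip\noindent\emph{Choosing the shift.}
We fix $\sigma_1,\dots,\sigma_R$ in turn. After $r$ steps, a \emph{record} is a seed together with a subset of the first $r$ positions whose subsequence has cost at most $J$. We store all records with their current states. A record has weight $4^{-\mathrm{cost}}$, and $\Psi_r$ denotes the total weight. Thus $\Psi_0=H$.

If the state of some record meets the condition of Lemma~\ref{lem:price}(i), we obtain an affordable set and stop. Otherwise, imagine choosing $\sigma_{r+1}$ uniformly. Then voter $r+1$ of each sample is uniform on $\Z_p$. Every new record arises by appending position $r+1$ to an old one, so
\[
\mathbb E[\Psi_{r+1}]\le(1+4qt/p)\,\Psi_r .
\]
We try all $p$ values of $\sigma_{r+1}$ and keep one that minimizes $\Psi_{r+1}$. As $qt\le h$, we always have $\Psi_r\le H\exp(404s/\delta)$. Each record has weight at least $4^{-J}$, so the number of records never exceeds
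\[
4^JH\exp(404s/\delta)=p^2(mF)^{O(\lambda/\delta)} .
\]
There are $R\le sp$ steps, and all entries of states are at most $L+R$. This gives the running time.
\end{proof}

We now learn a proposal from two samples. The first identifies the candidates that almost the whole coalition approves. The second is used to choose the rest, by the sparsification argument familiar from margin bounds~\cite{SFBL}.

\begin{lemma}\label{lem:learn}
Let $\varepsilon\in(0,1]$ be rational. There is a deterministic algorithm with running time $n^{O(1)}m^{\poly(\lambda/\varepsilon)}$ that finds an affordable set whenever some target satisfies $|X|\ge(1+\varepsilon)q|T|$.
\end{lemma}

\begin{proof}
Put
\[
\theta=\frac\varepsilon{10},\qquad\delta_1=\frac{\theta^2}2,\qquad\eta=\frac{\delta_1}{404},\qquad\Lambda=\frac\lambda{\theta\eta}.
\]
Replace every voter by $\lceil100/\delta_1\rceil$ copies and multiply $q$ by the same number. This preserves the affordable sets and ensures that $|X|\ge100/\delta_1$.

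The algorithm tries all values of $h=|X|$, $t=|T|$ and $g$, and all the further choices mentioned below. It outputs a set only after checking that the set is affordable. We follow the branch on which all choices are correct, and we assume that Lemma~\ref{lem:list} returns lists, since otherwise we are done. We will use the inequality
\begin{equation}\label{eq:slack}
(1-2\theta)h\ \ge\ (1-2\theta)(1+10\theta)qt\ >\ q(1+2\theta)t .
\end{equation}

\noindent\emph{First sample.}
Apply Lemma~\ref{lem:list} with $\delta=\delta_1$ and $F=m$. Let $\mathcal D$ consist of those sets $\{i\in X:c\notin A_i\}$, $c\in C$, that have size at least $\delta_1h$, and let $Z_1$ be the promised sequence. The algorithm reaches $Z_1$ by trying the whole list. Let $U$ be the set of candidates whose non-approvers have frequency less than $\eta$ in $Z_1$. Then each candidate in $U$ has fewer than $\delta_1h$ non-approvers in $X$. Each entry of $Z_1$ fails to approve at most $\lambda g$ members of $T$, so $|T\setminus U|\le\lambda g/\eta=\theta\Lambda g$.

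Suppose that $|U|\ge t'=\lfloor(1+\theta)t\rfloor$, and take any $t'$ members of $U$. A voter of $X$ whom they do not serve fails to approve at least $t'-t+1>\theta t$ of them. There are at most $t'\delta_1h/(\theta t)\le\theta h$ such voters, so the chosen set is affordable by~\eqref{eq:slack}.

We may thus assume that $|U|\le(1+\theta)t$. Let $B=U$ if $t\ge\Lambda g$, and let $B=\emptyset$ otherwise. Put $T_0=T\setminus B$ and $t_0=|T_0|$. In both cases
\begin{equation}\label{eq:base}
t_0\le\Lambda g\qquad\text{and}\qquad|B|+t_0\le(1+2\theta)t .
\end{equation}
We try all values of $t_0$. If $t_0\le4\Lambda^2/\theta$, we also try all possibilities for $T_0$. The set $B\cup T_0$ serves all of $X$ and is affordable. From now on, let $t_0>4\Lambda^2/\theta$.

\medskip\noindent\emph{Second sample.}
Put $\gamma=1/(4\Lambda)$, so that $g\ge4\gamma t_0$, and put
\[
\tau_i=\frac{b_i-1+g-u_i(B)}{t_0},\qquad r=\bigl\lceil\gamma^{-2}\ln(1000/\theta)\bigr\rceil .
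\]
For a tuple $\mathbf c\in C^r$, let $D_{\mathbf c}$ be the set of voters $i\in X$ who approve less than a $\tau_i-\gamma$ fraction of its entries. Apply Lemma~\ref{lem:list} with $\delta=\theta/2$ and $F=m^r$ to those sets $D_{\mathbf c}$ that have size at least $\theta h/2$. Let $Z_2$ be the promised sequence.

For $x\in[0,1]^{C\setminus B}$, write $f_i(x)=\frac1{t_0}\sum_{c\in A_i\setminus B}x_c$. By linear programming, find $x$ such that
\[
\sum_cx_c=t_0\qquad\text{and}\qquad f_i(x)\ge\tau_i\ \text{ for every entry $i$ of $Z_2$}.
\]
By~\eqref{eq:target}, the indicator vector of $T_0$ is feasible.

We claim that $X'=\{i\in X:f_i(x)<\tau_i-2\gamma\}$ has at most $\theta h$ members. Suppose not, and draw the entries of $\mathbf c$ independently from the distribution $x/t_0$. Let $\zeta=\exp(-2\gamma^2r)\le\theta/1000$. By Hoeffding's inequality, each entry of $Z_2$ lies in $D_{\mathbf c}$ with probability at most $\zeta$, and each member of $X'$ lies outside $D_{\mathbf c}$ with probability at most $\zeta$. So $D_{\mathbf c}$ has frequency at least $\theta/808$ in $Z_2$ with probability at most $808\zeta/\theta$, and it omits more than half of $X'$ with probability at most $2\zeta$. These probabilities sum to less than $1$. Hence some $D_{\mathbf c}$ has size at least $\theta h/2$ and frequency below $\theta/808$. This contradicts the choice of $Z_2$ and proves the claim.

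\medskip\noindent\emph{Rounding.}
Let $Y$ contain $B$, and each $c\notin B$ independently with probability $x_c$. For $i\in X\setminus X'$, the variable $u_i(Y)$ has variance at most $t_0$ and mean at least
\[
b_i-1+g-2\gamma t_0\ \ge\ b_i-1+2\gamma t_0 .
\]
By Chebyshev's inequality, $Y$ fails to serve $i$ with probability at most $1/(4\gamma^2t_0)=4\Lambda^2/t_0<\theta$. So $Y$ serves at least $(1-2\theta)h$ voters in expectation. By~\eqref{eq:slack} and~\eqref{eq:base}, Lemma~\ref{lem:round} yields an affordable set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Set $b_i=u_i(W)+1$. An affordable set, together with the voters it serves, is then a blocking deviation. Run the algorithm of Lemma~\ref{lem:learn} with slack $\varepsilon/2$ and $\lambda=\lceil4/(\varepsilon\rho)\rceil$.

Suppose that $(X,T)$ is $\rho$-robust and $(1+\varepsilon)$-blocking, and let $g=\min_{i\in X}(u_i(T)-u_i(W))\ge1$. The average of $|T\setminus A_i|$ over $X$ is at most $g/\rho$. So at most an $\varepsilon/4$ fraction of $X$ has $|T\setminus A_i|>\lambda g$. Deleting these voters leaves a target with at least
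\[
(1-\varepsilon/4)(1+\varepsilon)q|T|\ge(1+\varepsilon/2)q|T|
\]
voters, and the algorithm finds an affordable set.
\end{proof}

For EJR, the output can be made a violation of FJR. There is also a much simpler randomized algorithm with a small exponent. It repeatedly intersects the candidate set with a ballot, as in dependent random choice~\cite{FS}.

\begin{theorem}\label{th:ejr}
Let $\varepsilon\in(0,1]$ be rational.
\begin{enumerate}
\item[(i)] A deterministic algorithm with running time $n^{O(1)}m^{\poly(1/\varepsilon)}$ either outputs a violation of FJR or correctly reports that $W$ satisfies $(1+\varepsilon)$-EJR.
\item[(ii)] A randomized algorithm with running time $n^{O(1)}m^{1/\varepsilon+O(1)}$ outputs a violation of FJR with probability at least $1/2$ whenever $W$ fails $(1+\varepsilon)$-EJR. It never outputs a false violation.
\end{enumerate}
\end{theorem}

\begin{proof}
For each $\ell\le k$, keep only the voters with $u_i(W)<\ell$, give them demand $\ell$, and leave $q$ unchanged. An affordable set then yields a violation of FJR. Suppose that $(X,T)$ violates $(1+\varepsilon)$-EJR, and consider $\ell=|T|$. Then $(X,T,1)$ is a target for $\lambda=1$, so (i) follows from Lemma~\ref{lem:learn}.

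For (ii), let $r=\lceil1/\varepsilon\rceil+1$ and $\alpha=r/(r-1)\le1+\varepsilon$. If $\ell\le r$, we try all sets of $\ell$ candidates. So let $\ell>r$. For $S\subseteq C$ with $|S|\ge\ell$, let $V(S)$ be the set of voters served by $S$, and put
\[
\phi(S)=\binom{|S|}r,\qquad Q(S)=\sum_{i\in V(S)}\frac{\phi(S\cap A_i)}{\phi(S)} .
\]

We first show that an affordable set can be found whenever $Q(S)>\alpha q(\ell-1)$. Order $S$ uniformly at random. For $i\in V(S)$, let $\tau_i$ be the position of the $\ell$th candidate that she approves. Given $\tau_i=j$, her $\ell-1$ earlier approved positions form a uniform subset of $\{1,\dots,j-1\}$. So she approves the first $r$ candidates with conditional probability $f(j)=\binom{\ell-1}r/\binom{j-1}r$. It follows that $\mathbb E f(\tau_i)=\phi(S\cap A_i)/\phi(S)$.

Let $e_j=\sum_{i\in V(S)}\Pr[\tau_i\le j]$. If $e_j\le qj$ for all $j$, then
\begin{align*}
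Q(S)&=\sum_{j\ge\ell}\bigl(f(j)-f(j+1)\bigr)e_j\ \le\ q\Bigl(\ell+\sum_{j>\ell}f(j)\Bigr)\\
&=q\Bigl(\ell+\frac{\ell-r}{r-1}\Bigr)=\alpha q(\ell-1).
\end{align*}
Here we used the telescoping sum $\sum_{j\ge\ell}\binom jr^{-1}=\frac r{r-1}\binom{\ell-1}{r-1}^{-1}$. So if $Q(S)>\alpha q(\ell-1)$, then $e_j>qj$ for some $j$, and we may take $j\le|S|$. A uniform $j$-subset of $S$ serves $e_j$ voters in expectation. The conditional expectations are sums of hypergeometric tails, so we can find an affordable $j$-subset in polynomial time.

A \emph{trial} starts with $S=C$. If $Q(S)>\alpha q(\ell-1)$, it succeeds as above. Otherwise it picks a voter $i\in V(S)$ with $S\not\subseteq A_i$, with probability proportional to $\phi(S\cap A_i)$, and continues with $S\cap A_i$. If there is no such voter, it fails. A trial takes at most $m$ steps.

We show by induction on $|S|$ that from any $S\supseteq T$ the trial succeeds with probability at least $1/\phi(S)$. Suppose that it does not succeed at once, so that $Q(S)<|X|$. Let $n_0\le Q(S)$ be the number of voters in $V(S)$ who approve all of $S$. Since $X\subseteq V(S)$, at least $|X|-n_0>0$ members of $X$ can be picked. Each of them leads to a smaller set that still contains $T$, and each contributes at least
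\[
\frac{\phi(S\cap A_i)}{\phi(S)\,(Q(S)-n_0)}\cdot\frac1{\phi(S\cap A_i)}
\]
to the probability of success. The total is at least $1/\phi(S)$. Hence $m^r$ independent trials succeed with probability at least $1-1/e$.
\end{proof}

Neither proof uses the value of $q$. With quota $q/(1+\varepsilon)$, the deterministic algorithm either certifies exact EJR, and hence exact PJR, or finds a $1/(1+\varepsilon)$-blocking deviation.

We now show that the slack and the exponent are necessary. The \emph{Strongish Planted Clique Hypothesis} (SPCH) states that, for some $\delta\in(0,1/2)$, no (possibly randomized) algorithm with running time $v^{o(\log v)}$ distinguishes the random graph $G(v,1/2)$ from the same graph with a planted clique of size $\lceil v^\delta\rceil$. Manurangsi, Rubinstein and Schramm~\cite[Theorem~8]{MRS} proved the following under SPCH. For every constant $c>0$ and every function $f$, no algorithm with running time $f(\kappa)v^{o(\kappa)}$ finds $\kappa$ vertices spanning at least $c\binom\kappa2$ edges in $v$-vertex graphs that contain a $\kappa$-clique. Our reduction uses padding voters in the manner of~\cite{ABC,AH}.

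\begin{theorem}\label{th:hard}
\begin{enumerate}
\item[(i)] It is coNP-hard to distinguish committees in the core from committees that fail EJR. Distinguishing them from committees that fail $(1+\varepsilon)$-EJR is coW[1]-hard with parameter $1/\varepsilon$.
\item[(ii)] Under SPCH, no algorithm with running time $f(\varepsilon)(nm)^{o(1/\varepsilon)}$ finds a blocking deviation whenever $W$ fails $(1+\varepsilon)$-EJR.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $G=(V,E)$ be a graph, let $\kappa\ge4$, and put $\ell=\binom\kappa2$. We use integer parameters $\nu$, $q$ and $y\ge1$, where $\nu\ge4$ is a power of two. Affine maps over a field of characteristic two give sets $R_1,\dots,R_M\subseteq V$ such that, for a uniform index $j$, the events $v\in R_j$ are pairwise independent and have probability $1/\nu$. Here $M$ is a multiple of $\nu^2$ and is polynomial in $|V|$ and $\nu$.

The candidates are the edges of $G$ and two further sets $C_1,C_2$ of size $\ell-1$ each. The committee is $W=C_1\cup C_2$, so $k=2\ell-2$. There are $M$ \emph{probing} voters. The $j$th of them approves $C_1$ and all edges disjoint from $R_j$. There are $\ell q-y$ \emph{padding} voters, who approve $C_2\cup E$. We add empty ballots until $n=kq$. Both parameter choices below satisfy $y\le M\le(\ell-2)q$, so this is possible.

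Every voter with a non-empty ballot has utility $\ell-1$ for $W$. This has two consequences.
\begin{itemize}
\item[(a)] If $G$ has a $\kappa$-clique, then at least $\ell q-y+M(1-\kappa/\nu)$ voters approve all $\ell$ of its edges. Together with these edges they form a deviation.
\item[(b)] A blocking deviation $(X,T)$ has $|T|=\ell+j$ for some $j\ge0$, and each member of $X$ fails to approve at most $j$ candidates of $T$. The set $X$ contains at least $y+jq$ probing voters and at least one padding voter. Hence $|T\cap C_1|,|T\cap C_2|\le j$, and $T$ contains at least $\ell-j$ edges.
\end{itemize}

(i) Let $\nu$ be the least power of two with $\nu\ge(\kappa+1)^2$. Put $q=M$ and $y=M(1-(\kappa+\frac14)/\nu)$. If $G$ has a $\kappa$-clique, then by (a) the committee fails $(1+\varepsilon)$-EJR for $\varepsilon=1/(4\nu\ell)$.

Suppose that $G$ has no $\kappa$-clique and that $(X,T)$ blocks. By (b), $j=0$, so $T$ consists of $\ell$ edges. They cover at least $\kappa+1$ vertices. By inclusion--exclusion, the fraction of the sets $R_1,\dots,R_M$ that meet $\kappa+1$ given vertices is at least
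\[
\frac{\kappa+1}\nu-\binom{\kappa+1}2\frac1{\nu^2}\ \ge\ \frac{\kappa+\frac12}\nu .
\]
So fewer than $y$ probing voters approve all of $T$, which contradicts (b). Thus $W$ is in the core. The reduction takes polynomial time and $\varepsilon$ depends only on $\kappa$. Since \textsc{Clique} is NP-hard and W[1]-hard, both claims follow.

(ii) Choose $2\kappa\le\nu<4\kappa$, and put $q=128M/\nu$ and $y=M/4$. Let $G$ contain a $\kappa$-clique. By (a), $W$ fails $(1+\varepsilon)$-EJR for $\varepsilon=\nu/(512\ell)=\Theta(1/\kappa)$.

Let $(X,T)$ be any blocking deviation. By (b), $j\le M/q<\kappa/32$. Choose a set $E'\subseteq T$ of exactly $\ell-j\ge\kappa^2/4$ edges. We claim that $E'$ has a subgraph of minimum degree at least $\kappa/256$. If not, repeated deletion of a vertex of least degree orients $E'$ so that all out-degrees are below $\kappa/256$. For a uniformly random probing voter, let $K$ be the sum of the out-degrees of the vertices in her set. She fails to approve at least $K$ edges of $T$. We have $\mathbb EK=|E'|/\nu>\kappa/16>2j$, and pairwise independence gives $\mathrm{Var}\,K\le(\kappa/256)\,\mathbb EK$. By Chebyshev's inequality,
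\[
\Pr[K\le j]\ \le\ \frac{4\kappa}{256\,\mathbb EK}\ <\ \frac14 .
\]
So $X$ has fewer than $y$ probing voters, which contradicts (b) and proves the claim.

Let this subgraph have $v'$ vertices. Then $\kappa/256\le v'\le256\kappa$, and it has at least $v'\kappa/512$ edges. If $v'\le\kappa$, it has at least $\kappa^2/2^{17}\ge\ell/2^{16}$ edges. Otherwise, $\kappa$ random vertices of it span at least $\kappa^2(\kappa-1)/(512v')\ge\ell/2^{16}$ edges in expectation. So exhaustive search among the endpoints of $E'$, in time depending only on $\kappa$, finds at most $\kappa$ vertices that span at least $2^{-16}\binom\kappa2$ edges. An algorithm as in (ii) would therefore contradict the theorem of~\cite{MRS}.
\end{proof}

Finally, we return to exact testing of PJR with the parameters $a=\max_i|A_i|$ and $d=\max_c|\{i:c\in A_i\}|$. Aziz and Huang~\cite{AH} asked whether it is FPT in either of them.

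\begin{theorem}\label{th:ad}
PJR can be tested in time $2^d(nm)^{O(1)}$, but testing it is coW[1]-hard with parameter $a$.
\end{theorem}

\begin{proof}
A violating group consists of supporters of a single candidate. So it suffices to check at most $2^dm$ groups.

For hardness, take a graph $G=(V,E)$ and $\kappa\ge4$. Put $\ell=\kappa+1$ and $q=\binom\kappa2\ge\ell$. The committee consists of $V$ and of $\ell|E|$ candidates whom nobody approves. There is also a set $C_0$ of $\ell$ losers. For each edge $\{v,w\}$, create $\ell$ voters who approve $C_0\cup\{v,w\}$. Add empty ballots until $n=kq$. Then $a=\kappa+3$.

A $\kappa$-clique gives $\ell q$ voters who share $C_0$ and together approve only $\ell-1$ winners, so PJR fails. Conversely, let $X$ violate PJR at level $j$, and let its voters come from $e$ edges. These edges cover at most $j-1$ vertices, so $j\ge3$, and we have $\ell e\ge jq$. If $j>\ell$, the edges have a common vertex. Then $e\le j-2$, which is impossible because $q\ge\ell$. Hence $j\le\ell$ and
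\[
\frac1j\binom{j-1}2\ \ge\ \frac ej\ \ge\ \frac1\ell\binom{\ell-1}2 .
\]
The left-hand side is strictly increasing in $j$. So $j=\ell$ and $e=\binom\kappa2$, and the edges form a $\kappa$-clique.
\end{proof}

We have shown that, up to any fixed slack in group sizes, every cohesive or robust objection to a committee can be answered in polynomial time with an explicit blocking coalition. The property that our deterministic test accepts is defined by an algorithm. It remains open whether a testable property between FJR and $(1+\varepsilon)$-EJR has an equally short definition as these two axioms, and whether Theorem~\ref{th:main} extends to participatory budgeting with additive utilities.

\end{document}
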